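# A Short Regret Analysis of Weighted Sequential Bayesian Inference for Non-Stationary Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Sequential Bayesian (WSB) inference, due to Werge, Wu, Akgül and Kandemir, tracks a drifting reward parameter with a down-weighted Gaussian posterior. We give a short, self-contained proof of its confidence bound and of both its regret theorems, for general weights and Gaussian priors. The trace-based analysis of the drift is replaced by one application of the Cauchy–Schwarz inequality. The analysis of randomized exploration through under-sampled arms is replaced by one chain of inequalities and Markov's inequality. The shorter drift bound is also smaller by a factor $\sqrt d$. After retuning the discount factor, this improves the regret from $\tilde{\mathcal O}(d^{3/4}B_T^{1/4}T^{3/4})$ to $\tilde{\mathcal O}(d^{5/8}B_T^{1/4}T^{3/4})$. Along the way we correct three slips in the original statements and show by example that they cannot stand as printed.

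## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks a feature vector and observes a noisy linear reward (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020). When the reward parameter moves, old observations become misleading. The learner can then *restart* (Zhao et al., 2020), keep a *sliding window* (Cheung et al., 2019), or *down-weight* the past (Russac et al., 2019).

The analysis of weighted methods has been simplified in stages. Wang et al. (2023) removed an artificial window from the proof and a second covariance matrix from the algorithm. Wang et al. (2026) also dispensed with a specially weighted concentration inequality. Werge et al. (2026), henceforth WWAK, carried this approach over to Gaussian posteriors. Their main result is the regret bound for `WSB-LinUCB` (their Theorem 1, resting on their Lemma 2). Their Theorem 2 is its counterpart for randomized exploration.

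Two long arguments remain in this line of work. The first bounds the drift one observation at a time and reassembles the pieces through a trace identity. The second, which WWAK import from Kim and Tewari (2020), classifies the arms according to how well they have been sampled. Neither is needed.

**Contributions.**

- First, we bound the drift in one line (Lemma 2). The trace computation disappears, and so does the factor $\sqrt d$ that it introduced.
- Second, we analyze randomized exploration without classifying arms (Lemma 4). The argument compares three numbers and does not involve the estimation error.
- Third, we obtain both regret theorems and the rates in Table 1. The proofs quote no result from the bandit literature and use no stopping time or maximal inequality. The remaining ingredients, a Gaussian integral and a determinant recursion, are classical and are proved in full.

**Table 1:** Leading regret terms, up to logarithmic factors.

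| ALGORITHM | WWAK | THIS PAPER |
|---|---|---|
| `WSB-LinUCB`, `WSB-RandLinUCB` | $d^{3/4}B_T^{1/4}T^{3/4}$ | $d^{5/8}B_T^{1/4}T^{3/4}$ |
| `WSB-LinTS` | $d^{3/4}\log(K)^{3/8}B_T^{1/4}T^{3/4}$ | $d^{5/8}\log(K)^{3/8}B_T^{1/4}T^{3/4}$ |

**Notations.** For a positive semi-definite matrix $M$, let $\|x\|_M=\sqrt{x^\top Mx}$. The symbol $\preceq$ denotes the semi-definite order, and $[T]=\{1,\dots,T\}$. The notation $\tilde{\mathcal O}$ hides logarithms of $T$ and the dependence on the constants $L,S,\sigma$ introduced below.

## 2 Background

### 2.1 Problem Formulation

In round $t$ the learner sees a set $\mathcal X_t\subset\mathbb R^d$ of $K$ actions, plays $X_t\in\mathcal X_t$, and receives $r_t=\langle X_t,\theta_t^*\rangle+\varepsilon_t$. The parameters $\theta_t^*$ are fixed in advance and unknown. Let $\mathcal F_{t-1}$ be generated by $X_t$ and the earlier actions and rewards. For some $\sigma>0$, the noise satisfies $\mathbb E[e^{\nu\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\nu^2\sigma^2/2}$ for all $\nu\in\mathbb R$.

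**Assumption 1.** Every action has $\|x\|_2\le L$, where $L>0$, and every parameter has $\|\theta_t^*\|_2\le S$.

Put $\Delta_k=\theta_k^*-\theta_{k+1}^*$ and $B_T=\sum_{k<T}\|\Delta_k\|_2$. With $X_t^*$ a maximizer of $\langle\cdot,\theta_t^*\rangle$ on $\mathcal X_t$, the dynamic regret is
$$R_T=\sum_{t=1}^T\langle X_t^*-X_t,\theta_t^*\rangle .$$

### 2.2 WSB Posteriors

Fix a prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Fix also deterministic weights $w_{s,t}\in[0,1]$ that are non-decreasing in $s$ and satisfy $w_{s,t}\ge w_{t-1,t}w_{s,t-1}$ for $1\le s<t$. The boundary value $w_{0,1}$ may be any number in $[0,w_{1,1}]$. The standard example is $w_{s,t}=\gamma^{t-s}$. The WSB posterior $\mathcal N(\mu_t,\Sigma_t)$ is given by
$$V_t:=\Sigma_t^{-1}=\Sigma_0^{-1}+\frac1{\sigma^2}\sum_{s\le t}w_{s,t}X_sX_s^\top,\qquad V_t\mu_t=V_0\mu_0+\frac1{\sigma^2}\sum_{s\le t}w_{s,t}X_sr_s. \tag{1}$$
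We abbreviate
$$g_t(x)=\langle x,\mu_{t-1}\rangle,\quad |x|_t=\|x\|_{\Sigma_{t-1}},\quad \kappa=L\sqrt{\lambda_{\max}(\Sigma_0)},\quad \tau=\frac{L^2\operatorname{Tr}(\Sigma_0)}{d\sigma^2}.$$
The confidence level, prior term and potential of WWAK are
$$\beta_t(\delta)=\sqrt{2\log\tfrac1\delta+d\log\Big(1+\tau\sum_{s\le t}w_{s,t}^2\Big)},\qquad \Pi_t=\max_{\|\theta\|_2\le S}\|V_0(\mu_0-\theta)\|_{\Sigma_t},$$
$$\Lambda_T=\sum_{t=1}^T\log\frac1{w_{t-1,t}}+\log\Big(1+\tau\sum_{s\le T}w_{s,T}\Big).$$
Since $\Sigma_t\preceq\Sigma_0$, every action has $|x|_t\le\kappa$, and $\Pi_t\le\Pi_0\le\|\mu_0\|_{V_0}+S\sqrt{\lambda_{\max}(V_0)}$.

### 2.3 Earlier Analyses

**Drift.** Wang et al. (2023, 2026) and WWAK expand the bias in the increments $\Delta_k$. We keep that expansion and replace the estimate that follows it. Our estimate is a relative of the projection bound for misspecified models of Zanette et al. (2020b, Lemma 8). Lee and Oh (2026) obtain a dimension-free drift term of the same shape for a different estimator, discounted mirror descent with bounded rewards. The regret they state has order $d^{3/4}$.

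**Noise and potential.** We claim no new idea for these two steps. The noise bound is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). WWAK prove a time-uniform version through Ville's inequality, but a fixed-time bound and a union bound suffice. Wu (2026) spells this out and shows that the resulting $\log T$ is unavoidable under discounting. The potential bound is the discounted elliptical potential argument of Russac et al. (2019), extended to general weights by WWAK.

**Randomized exploration.** The proof of Kim and Tewari (2020) descends from Agrawal and Goyal (2013). It singles out the least uncertain under-sampled arm and bounds from below the probability of playing an under-sampled arm. We instead compare the chosen score with a pessimistic value known in advance. This idea appears for randomly perturbed parameters in Abeille and Lazaric (2017), Zanette et al. (2020a) and Janz et al. (2024). Lemma 4 is a version for arbitrary, possibly non-linear, scores.

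## 3 A Direct Treatment

The effect of the drift is measured by
$$D_t=\frac L\sigma\sum_{k=1}^t\sqrt{\sum_{s\le k}w_{s,t}}\;\|\Delta_k\|_2 .$$
The corresponding term of WWAK is $\alpha_t^{\mathrm{WSB}}=\sigma\sqrt d\,D_t$.

**Lemma 1.** *For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $t\in[T]$ satisfy*
$$\|\mu_{t-1}-\theta_t^*\|_{V_{t-1}}\le D_{t-1}+\beta_{t-1}(\delta/T)+\Pi_{t-1}.$$
*Consequently, for every $x$, the error $|\langle x,\mu_{t-1}-\theta_t^*\rangle|$ is at most $|x|_t$ times the right-hand side.*

### 3.1 Proof Outline of Lemma 1

Insert the rewards into (1), subtract $V_t\theta_{t+1}^*$, and use $\theta_s^*-\theta_{t+1}^*=\sum_{k=s}^t\Delta_k$. This gives
$$V_t(\mu_t-\theta_{t+1}^*)=\underbrace{\sum_{k\le t}A_{k,t}\Delta_k}_{Y_t}+\underbrace{V_0(\mu_0-\theta_{t+1}^*)+Z_t}_{N_t}, \tag{2}$$
where
$$A_{k,t}=\frac1{\sigma^2}\sum_{s\le k}w_{s,t}X_sX_s^\top,\qquad Z_t=\frac1{\sigma^2}\sum_{s\le t}w_{s,t}X_s\varepsilon_s .$$
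The key is to keep each matrix $A_{k,t}$ intact and to use it as the inner product in the Cauchy–Schwarz inequality.

**Lemma 2.** *For all $t\ge0$, $\|Y_t\|_{\Sigma_t}\le D_t$.*

**Lemma 3.** *With probability at least $1-\delta$, $\|N_t\|_{\Sigma_t}\le\beta_t(\delta/T)+\Pi_t$ for all $0\le t<T$.*

Both are proved in Appendix B. Since $\|u\|_{V_t}=\|V_tu\|_{\Sigma_t}$, Lemma 1 follows from them by (2) and the triangle inequality.

## 4 Algorithms

The algorithms are those of WWAK, and the proofs are in Appendix C. The bounds involve
$$W_T=\sqrt{(\sigma^2+\kappa^2)\,dT\Lambda_T}\;\le\;\sigma\sqrt{2CdT\Lambda_T},\qquad C=\max\{1,\kappa^2/\sigma^2\}.$$

### 4.1 Deterministic Exploration with WSB

`WSB-LinUCB` plays a maximizer of $g_t(x)+(\beta_{t-1}(\delta/T)+\Pi_{t-1})|x|_t$ on $\mathcal X_t$. Let $\bar\beta=\max_{0\le t<T}\beta_t(\delta/T)$.

**Theorem 1.** *For every $T\ge1$, $\delta\in(0,1)$ and Gaussian prior, with probability at least $1-\delta$, `WSB-LinUCB` satisfies*
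$$R_T\le2\kappa\sum_{t=1}^TD_{t-1}+2(\bar\beta+\Pi_0)W_T .$$

**Remark 1.** WWAK state, with probability at least $1-2\delta$,
$$R_T\le2\kappa\sum_{t=1}^T\alpha^{\mathrm{WSB}}_{t-1}+2^{3/2}\sigma\sqrt{CdT\Lambda_T}\,\big(\beta_T(\delta/T)+\Pi_0\big). \tag{3}$$
Two corrections are needed.

1. A factor $1/\sigma$ is lost in a Cauchy–Schwarz step of their drift proof. That proof yields $\alpha_t^{\mathrm{WSB}}/\sigma=\sqrt d\,D_t$.
2. Their proof takes $\beta_t$ to be non-decreasing. This holds for exponential weights, but for general weights it yields $\bar\beta$ in place of $\beta_T(\delta/T)$.

Theorem 1 implies the corrected statement in all cases, with a drift term smaller by $\sqrt d$. It implies (3) exactly as printed whenever $\sigma^2d\ge1$ and $\bar\beta\le\beta_T(\delta/T)$. If either condition is dropped, (3) can fail (Appendix D).

**Corollary 1.** *Let $T\ge3$, $\delta=1/T$ and $w_{s,t}=\gamma^{t-s}$ with $\gamma\in(1/T,1)$. Suppose $\lambda_{\max}(\Sigma_0)=\mathcal O(1)$ and $\Pi_0=\mathcal O(\sqrt d)$. With probability at least $1-1/T$, `WSB-LinUCB` satisfies, with $m=1$,*
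$$R_T\le\tilde{\mathcal O}\Big(\frac{\sqrt{\lambda_{\max}(\Sigma_0)}\,B_T}{(1-\gamma)^{3/2}}+mdT\sqrt{1-\gamma}+md\sqrt T\Big). \tag{4}$$
*The last term is redundant for $\gamma\le1-1/T$. If $\Sigma_0=\mathbb I_d/d$, $\|\mu_0\|_2\le S$, and $1-\gamma$ equals $\sqrt{B_T/(md^{3/2}T)}$ clipped to $[1/T,1/2]$, then*
$$R_T\le\tilde{\mathcal O}\big(m^{3/4}d^{5/8}B_T^{1/4}T^{3/4}+md\sqrt T\big). \tag{5}$$

### 4.2 Randomized Exploration with WSB

A randomized algorithm draws a score function $f_t$ and plays a maximizer $X_t$ of $f_t$ on $\mathcal X_t$. Let $\mathbb P_t$ and $\mathbb E_t$ condition on everything before this draw, including $\mathcal X_t$. For constants $c_1,c_2\ge0$, consider the events
$$\begin{aligned}
\mathcal E^{\mathrm{WSB}}&=\{|x^\top\Sigma_{t-1}N_{t-1}|\le c_1|x|_t\ \text{ for all }t\in[T],\ x\in\mathcal X_t\},\\
\mathcal E_t^{\mathrm{Conc}}&=\{|f_t(x)-g_t(x)|\le c_2|x|_t\ \text{ for all }x\in\mathcal X_t\},\\
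\mathcal E_t^{\mathrm{Anti}}&=\{f_t(X_t^*)\ge U_t(c_1)\},\qquad\text{where }U_t(c)=g_t(X_t^*)+c|X_t^*|_t .
\end{aligned}$$
These are the events of WWAK, since $\Sigma_{t-1}N_{t-1}$ is the difference between $\mu_{t-1}$ and their surrogate mean $\bar\mu_t$.

**Theorem 2.** *Suppose $\mathbb P(\mathcal E^{\mathrm{WSB}})\ge1-p_1$. Suppose also that, almost surely for all $t\in[T]$, $\mathbb P_t(\mathcal E_t^{\mathrm{Conc}})\ge1-p_2$ and $\mathbb P_t(\mathcal E_t^{\mathrm{Anti}})\ge p_3$, where $p:=p_3-p_2>0$. Then*
$$\mathbb ER_T\le2\kappa\sum_{t=1}^TD_{t-1}+\Big(c_1+c_2+\frac{2c_2}p\Big)W_T+2LST(p_1+p_2).$$
*Moreover, for any $\delta\in(0,1)$, with probability at least $1-p_1-Tp_2-\delta$,*
$$R_T\le2\kappa\sum_{t=1}^TD_{t-1}+\Big(c_1+c_2+\frac{4c_2}p\Big)W_T+\frac{4c_2\kappa}p\log\frac1\delta .$$

The bound in expectation needs only one ingredient beyond those of Theorem 1.

**Lemma 4.** *Under the hypotheses of Theorem 2, on $\mathcal E_t^{\mathrm{Conc}}$,*
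$$U_t(c_1)-g_t(X_t)\le c_2|X_t|_t+\frac{2c_2}p\,\mathbb E_t|X_t|_t .$$

**Remark 2.** The coefficient $c_1+c_2+2c_2/p$ improves on the coefficient $(c_1+c_2)(1+2/p)$ of WWAK. We read $p_2$ and $p_3$ conditionally on the past, as in the proof of Kim and Tewari (2020) that they invoke. The third correction is that their printed statement omits the expectation and the scale factors, here $\sqrt{\sigma^2+\kappa^2}$ and $2LS$. Appendix D shows that it fails without them.

`WSB-RandLinUCB` uses $f_t(x)=g_t(x)+\eta_t|x|_t$ with $\eta_t\sim\mathcal N(0,a^2)$. `WSB-LinTS` uses $f_t(x)=g_t(x)+x^\top\Sigma_{t-1}^{1/2}\eta_t$ with $\eta_t\sim\mathcal N(0,a^2\mathbb I_d)$.

**Corollary 2.** *In the setting of Corollary 1, let $a=\sqrt{14}\,(\beta_T(1/T^2)+\Pi_0)$, as in WWAK. Then (4) and (5) hold with probability at least $1-1/T$, with $m=1$ for `WSB-RandLinUCB` and $m=\sqrt{1+\log K}$ for `WSB-LinTS`.*

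## 5 Conclusion

The regret guarantees of WSB inference need neither a trace analysis of the drift nor a classification of arms. Removing the former also shows that the exponent $3/4$ of the dimension was an artifact of the proof. The exponent of $T$ is unchanged. Restart-based methods reach order $B_T^{1/3}T^{2/3}$ (Wei and Luo, 2021; Hu et al., 2026), and our argument does not decide whether weighted methods can do so.

# Supplementary Material

## A TWO TECHNICAL PROPOSITIONS

**Proposition A.1.** *If $H=V_0+\sigma^{-2}\sum_sa_sX_sX_s^\top$ with $a_s\ge0$, then $\det H/\det V_0\le(1+\tau\sum_sa_s)^d$.*

*Proof.* The positive definite matrix $\Sigma_0^{1/2}H\Sigma_0^{1/2}$ has trace $d+\sigma^{-2}\sum_sa_s\|X_s\|_{\Sigma_0}^2\le d(1+\tau\sum_sa_s)$. Apply the AM–GM inequality to its eigenvalues. ∎

**Proposition A.2.** *Every sequence of actions satisfies $\sum_{t=1}^T|X_t|_t\le W_T$.*

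*Proof.* We may assume that all $w_{t-1,t}>0$, since otherwise $W_T=\infty$. Put $z_t=|X_t|_t^2/\sigma^2\le\kappa^2/\sigma^2$. The conditions on the weights give, term by term, $V_t\succeq w_{t-1,t}(V_{t-1}+\sigma^{-2}X_tX_t^\top)$. Hence
$$\det V_t\ge w_{t-1,t}^d\,(1+z_t)\det V_{t-1}.$$
Telescoping and Proposition A.1 give $\sum_t\log(1+z_t)\le d\Lambda_T$. Since $z\le(1+z)\log(1+z)$, it follows that $\sum_t|X_t|_t^2\le(\sigma^2+\kappa^2)d\Lambda_T$. Conclude by Cauchy–Schwarz. ∎

## B CONFIDENCE BOUNDS FOR WSB POSTERIORS

*Proof of Lemma 2.* We have $0\preceq A_{k,t}\preceq V_t$ and $A_{k,t}\preceq(L/\sigma)^2\big(\sum_{s\le k}w_{s,t}\big)\mathbb I_d$. So, for every $v$,
$$\langle v,Y_t\rangle=\sum_{k\le t}v^\top A_{k,t}\Delta_k\le\sum_{k\le t}\|v\|_{A_{k,t}}\|\Delta_k\|_{A_{k,t}}\le\|v\|_{V_t}D_t .$$
Take $v=\Sigma_tY_t$. ∎

*Proof of Lemma 3.* Fix $t$ and let $H=V_0+\sigma^{-2}\sum_{s\le t}w_{s,t}^2X_sX_s^\top\preceq V_t$. For fixed $v$, apply the noise condition with $\nu=w_{s,t}\langle v,X_s\rangle/\sigma^2$ successively for $s=t,\dots,1$. This gives
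$$\mathbb E\exp\big(\langle v,Z_t\rangle-\tfrac12\|v\|_H^2\big)\le\exp\big(-\tfrac12\|v\|_{V_0}^2\big).$$
Integrate over $v\in\mathbb R^d$, using Tonelli's theorem and completing the square:
$$\mathbb E\Big[(\det H)^{-1/2}\exp\big(\tfrac12\|Z_t\|_{H^{-1}}^2\big)\Big]\le(\det V_0)^{-1/2}.$$
By $\Sigma_t\preceq H^{-1}$ and Proposition A.1,
$$\mathbb E\exp\big(\tfrac12\|Z_t\|_{\Sigma_t}^2\big)\le\Big(1+\tau\sum_{s\le t}w_{s,t}^2\Big)^{d/2}=\frac\delta T\exp\big(\tfrac12\beta_t(\delta/T)^2\big).$$
By Markov's inequality, $\|Z_t\|_{\Sigma_t}>\beta_t(\delta/T)$ has probability at most $\delta/T$. Take a union bound over $0\le t<T$. Finally, $\|N_t\|_{\Sigma_t}\le\Pi_t+\|Z_t\|_{\Sigma_t}$ by the definition of $\Pi_t$. ∎

## C REGRET GUARANTEES OF ALGORITHMS

Both theorems start from the same inequality. Suppose that in round $t$,
$$|x^\top\Sigma_{t-1}N_{t-1}|\le c|x|_t\quad\text{for all }x\in\mathcal X_t. \tag{C.1}$$
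By (2), Lemma 2 and $|x|_t\le\kappa$, every action then satisfies $|g_t(x)-\langle x,\theta_t^*\rangle|\le c|x|_t+\kappa D_{t-1}$. Applying this to $X_t^*$ and to $X_t$ gives
$$\langle X_t^*-X_t,\theta_t^*\rangle\le\big[U_t(c)-g_t(X_t)\big]+c|X_t|_t+2\kappa D_{t-1}. \tag{C.2}$$

### C.1 Deterministic Exploration

*Proof of Theorem 1.* On the event of Lemma 3, condition (C.1) holds in every round with $c=\beta_{t-1}(\delta/T)+\Pi_{t-1}\le\bar\beta+\Pi_0$. By the selection rule, the bracket in (C.2) is at most $c|X_t|_t$. Sum over $t$ and apply Proposition A.2. ∎

If the algorithm replaces $\Pi_{t-1}$ by a computable upper bound that never exceeds $\bar\Pi$, the same proof gives the theorem with $\bar\Pi$ in place of $\Pi_0$.

### C.2 Randomized Exploration

*Proof of Lemma 4.* Let $\ell=\max_{x\in\mathcal X_t}\{g_t(x)-c_2|x|_t\}$ and $U=U_t(c_1)$. Both are determined before $f_t$ is drawn. Since $X_t$ maximizes $f_t$, on $\mathcal E_t^{\mathrm{Conc}}$ we have
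$$\ell\le f_t(X_t)\le g_t(X_t)+c_2|X_t|_t\le\ell+2c_2|X_t|_t. \tag{C.3}$$
On $\mathcal E_t^{\mathrm{Anti}}$ we have $U\le f_t(X_t^*)\le f_t(X_t)$. Thus $2c_2|X_t|_t\ge U-\ell$ with $\mathbb P_t$-probability at least $p$. Markov's inequality gives $U-\ell\le(2c_2/p)\,\mathbb E_t|X_t|_t$, which is also trivially true if $U\le\ell$. Add the inequality $\ell-g_t(X_t)\le c_2|X_t|_t$ from (C.3). ∎

*Proof of Theorem 2.* On $\mathcal E^{\mathrm{WSB}}\cap\mathcal E_t^{\mathrm{Conc}}$, inequality (C.2) and Lemma 4 bound the regret of round $t$ by the non-negative quantity
$$2\kappa D_{t-1}+(c_1+c_2)|X_t|_t+\frac{2c_2}p\,\mathbb E_t|X_t|_t. \tag{C.4}$$
The complementary event has probability at most $p_1+p_2$, and on it the regret of the round is at most $2LS$. Summing, taking expectations and applying Proposition A.2 proves the first claim.

For the second claim, put $y_t=|X_t|_t/\kappa\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-y_t}\le e^{-\mathbb E_ty_t/2}$. Therefore $\mathbb E\exp\big(\sum_t(\tfrac12\mathbb E_ty_t-y_t)\big)\le1$. By Markov's inequality and Proposition A.2, with probability at least $1-\delta$,
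$$\sum_t\mathbb E_t|X_t|_t\le2W_T+2\kappa\log(1/\delta).$$
Intersect this event with $\mathcal E^{\mathrm{WSB}}$ and all the $\mathcal E_t^{\mathrm{Conc}}$, and sum (C.4). ∎

### C.3 Exponential Weights

*Proof of Corollary 1.* Since $\sum_{s\le k}\gamma^{t-s}\le\gamma^{t-k}/(1-\gamma)$ and $\sum_{j\ge0}\gamma^{j/2}\le2/(1-\gamma)$,
$$\sum_{t=1}^TD_{t-1}\le\frac{2LB_T}{\sigma(1-\gamma)^{3/2}}.$$
Convexity of $-\log$ on $[1/T,1]$ gives $\log(1/\gamma)\le2(1-\gamma)\log T$. Also $\tau\le\kappa^2/\sigma^2=\mathcal O(1)$. Hence
$$W_T=\tilde{\mathcal O}\big(T\sqrt{d(1-\gamma)}+\sqrt{dT}\big),\qquad\bar\beta+\Pi_0=\tilde{\mathcal O}(\sqrt d),$$
and Theorem 1 gives (4).

For the stated prior, $\Pi_0\le2S\sqrt d$ and $\lambda_{\max}(\Sigma_0)=1/d$. We deduce (5) from (4) for any $m\ge1$.

- Without clipping, each of the first two terms of (4) equals $m^{3/4}d^{5/8}B_T^{1/4}T^{3/4}$.
- With clipping at $1/T$, we have $B_T\le md^{3/2}/T$, so every term is at most $md\sqrt T$.
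- With clipping at $1/2$, we have $B_T\ge T/4$, and the trivial bound $R_T\le2LST$ suffices. ∎

*Proof of Corollary 2.* Apply the second part of Theorem 2 with $c_1=a$ and $\delta=1/(3T)$.

For exponential weights, $\beta_t$ is non-decreasing in $t$. Moreover $\beta_T(1/(3T^2))\le\sqrt2\,\beta_T(1/T^2)$. Lemma 3 therefore allows $p_1=1/(3T)$.

For both algorithms, $f_t(x)-g_t(x)$ is conditionally $\mathcal N(0,a^2|x|_t^2)$. So we may take $p_3=0.15<\mathbb P(\mathcal N(0,1)\ge1)$.

Let $J=1$ for `WSB-RandLinUCB`, whose arms share one scalar perturbation, and $J=K$ for `WSB-LinTS`. Put $c_2=a\sqrt{2\log(6JT^2)}$. The bound $\mathbb P(|\mathcal N(0,1)|>u)\le2e^{-u^2/2}$ and a union bound over $J$ events allow $p_2=1/(3T^2)$.

Thus $p>0.1$, the total failure probability is at most $1/T$, and $c_1+c_2=\tilde{\mathcal O}(m\sqrt d)$. The estimates in the proof of Corollary 1 now give (4) and (5). ∎

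## D WHY THE PRINTED STATEMENTS NEED CORRECTING

These examples justify Remarks 1 and 2 and are not used in the proofs above. The noise is independent $\mathcal N(0,\sigma^2)$ throughout.

**The factor $1/\sigma$.** Let $d=L=1$, $\mathcal X_t=\{-1,1\}$, $w_{s,t}\equiv1$, $T=3n$ and $\delta=1/8$. Take $S=\sigma=1/n$ and the prior $\mathcal N(0,\sigma^2)$. Let $\theta_t^*=\sigma$ for $t\le2n$ and $\theta_t^*=-\sigma$ afterwards.

Both arms receive the same bonus, so `WSB-LinUCB` plays the sign of $\sum_{s<t}\theta_s^*+\sum_{s<t}X_s\varepsilon_s$. For $2n<t\le T$, the first sum exceeds $n\sigma$. By Kolmogorov's inequality, the second stays below $n\sigma$ in absolute value with probability at least $1-3/n$. On that event, $R_T\ge2n\sigma$.

The right-hand side of (3) is
$$\mathcal O\big(\sigma^2n^{3/2}+\sigma\sqrt n\log n\big)=\mathcal O\big(\sigma\sqrt n\log n\big).$$
So (3) fails for large $n$, although $\beta_t$ is non-decreasing.

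**The maximum $\bar\beta$.** We use Theorem 24.1 of Lattimore and Szepesvári (2020). It states that, with actions $[-1,1]^d$ and standard Gaussian noise, every policy has expected regret at least $e^{-2}d\sqrt T/8$ for some fixed $\theta\in\{\pm T^{-1/2}\}^d$.

Take $T=d^2$ and restrict to the vertices, which include the optimal action. Rescale so that actions and parameters both lie in $\{\pm d^{-1/2}\}^d$. Then $L=S=\sigma=1$. Use the prior $\mathcal N(0,\mathbb I_d)$, $\delta=1/T$, and the admissible weights
$$w_{s,t}=1\quad(t<T),\qquad w_{s,T}=1/T .$$
The drift vanishes, $C=\Pi_0=1$, $\Lambda_T=\log(2T)$ and $\beta_T(\delta/T)^2\le4\log T+1$. Since $R_T\le2T$ always, (3) would give $\mathbb ER_T=\mathcal O(d^{3/2}\log d)$. For large $d$ this contradicts the lower bound $e^{-2}d^2/8$, although $\sigma^2d\ge1$.

**Expectation and scale in Theorem 2.** For a stationary instance, the printed bound is
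$$R_T\le(c_1+c_2)(1+2/p)\sqrt{dT\Lambda_T}+T(p_1+p_2).$$
Run `WSB-LinTS` with arms $\pm1$, $\theta_t^*=S=\sigma=1$, prior $\mathcal N(0,1)$ and unit weights. With the constants from the proof of Corollary 2, the right-hand side is $\tilde{\mathcal O}(\sqrt T)$. The algorithm plays $-1$ in every round with positive probability, so the inequality cannot hold surely.

Now multiply $\theta_t^*$, $S$, $\sigma$ and $\Sigma_0^{1/2}$ by $b>0$. The law of the actions, the probabilities of the three events and the right-hand side are unchanged, while the regret is multiplied by $b$. For large $b$, the inequality therefore fails even in expectation unless scale factors are included.
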